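# A threshold analysis of phylogeny estimation by Neighbor-Joining: Necessity of exponential length sequences under every monotone distance correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Neighbor-Joining (NJ) algorithm is guaranteed to recover a tree from sequences whose length is exponential in the diameter of the tree. Lacey and Chang showed that, on a caterpillar tree with sequences of polynomial length, a comparison made in the first step of NJ has a vanishing signal-to-noise ratio. We determine the sequence length required in their model up to a constant factor. With $n$ taxa and mutation probability $p_e$ on each edge, the probability of success tends to 1 when the length $L$ satisfies $L\gg(1-2p_e)^{-2n}$, and to 0 when $1\ll L\ll(1-2p_e)^{-2n}$. We then show that a better treatment of large distances cannot remove the exponential requirement. If edge lengths may range over $[f,g]$ with $g>5f$, then NJ applied to any nondecreasing function of the Hamming distances needs binary sequences of length $e^{(4g-16f-o(1))n}$ in the worst case, while length $e^{(4g+o(1))n}$ is sufficient. Both results are proved for any number of states, including the Jukes-Cantor model.

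*Key words:* phylogeny reconstruction, Neighbor-Joining, sequence lengths, distance correction, saturation, anti-concentration

## 1 Introduction

A distance-based phylogenetic method has two parts: a rule that turns each pair of sequences into a distance, and an algorithm that turns the distances into a tree. Since sequence data are limited, it is important to know how long the sequences must be for the combination to succeed. When the answer is unfavorable, it is also important to know which part is responsible.

For the Neighbor-Joining (NJ) algorithm of Saitou and Nei [1], the basic guarantee is due to Atteson [2]. The algorithm is correct whenever every distance is estimated to within half the shortest edge length, and this accuracy is reached with sequences of length exponential in the diameter of the tree. Mihaescu, Levy and Pachter [3] later gave a weaker sufficient condition in terms of quartets. Other distance-based methods are *fast-converging*: for edge lengths in any fixed interval $[f,g]$, they need only sequences of length polynomial in the number of taxa $n$ [4, 5]. For sufficiently short, discretized edges, logarithmic length is enough [6]. Such methods avoid relying on large distances, which are poorly estimated.

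The work closest to ours is that of Lacey and Chang [7], who asked whether NJ is itself fast-converging. They studied binary sequences of length $n^s$ on a "legless" caterpillar, replacing undefined distances by the largest attainable finite value. They proved that the difference between the NJ criteria of a correct and an incorrect pair has a mean that is negligible relative to its standard deviation. Their paper is the usual reference for the claim that NJ needs very long sequences (see, for example, [6, 8]), but it leaves three questions open. First, its passage from two moments to a failure probability rests on an assumption about the distribution, and gives only the lower bound $\frac12$. Second, it does not treat lengths between polynomial and exponential, so it does not locate the true requirement. Third, the noise it exploits comes from one way of handling undefined distances. Several other ways are in use [9], and one might hope that truncating or reshaping large distances would make NJ fast-converging.

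We answer all three questions. In the model of [7], the first step of NJ fails with probability tending to 1 at every growing sequence length below an exponential threshold, and above that threshold the whole tree is recovered. We also construct two caterpillars such that every monotone distance correction fails on one of them, unless the sequences are exponentially long. The exponent approaches Atteson's as $f/g\to0$. Section 2 gives the background, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Background

We first describe the substitution model, the distance corrections, the algorithm and the trees. We then outline the method of analysis.

### 2.1 The substitution model and distance corrections

Fix an alphabet of $q\ge2$ letters and put $\beta=q/(q-1)$. Each vertex $v$ of a tree carries a sequence $S_v$ of length $L$. The sites are independent, and the letter at each vertex is uniformly distributed. Along an edge of length $x$, a letter is kept with probability $e^{-\beta x}$ and is otherwise replaced by a uniformly chosen letter. The case $q=2$ is the Cavender-Farris model used in [7], and $q=4$ is the Jukes-Cantor model.

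Let $d_{ij}$ be the tree distance between $i$ and $j$, and let $\hat p_{ij}$ be the proportion of sites at which their sequences differ. Put
$$\rho_{ij}=e^{-\beta d_{ij}},\qquad \hat\rho_{ij}=1-\beta\hat p_{ij},\qquad x_L=\frac{\ln L}{2\beta}.$$
Then $\hat\rho_{ij}$ is an average of $L$ independent variables with values in $[-1,1]$ and mean $\rho_{ij}$. We call $x_L$ the *saturation distance*, because $\rho_{ij}$ falls below the sampling error $L^{-1/2}$ once $d_{ij}>x_L$.

A *correction* is a nondecreasing function $\varphi:[0,1]\to\mathbb R$. It gives the estimates $\hat d_{ij}=\varphi(\hat p_{ij})$ for $i\ne j$, with $\hat d_{ii}=0$. It may depend on $n$, $L$, $q$ and the bounds on the edge lengths, but it is chosen before the data are seen. We also write
$$\Phi(r)=\varphi\big((1-r)/\beta\big),$$
so that $\hat d_{ij}=\Phi(\hat\rho_{ij})$ and $\Phi$ is nonincreasing.

The *standard correction* is
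$$\Phi(r)=\begin{cases}\min\{-\beta^{-1}\ln r,\ d^\star\},& r>0,\\ d^\star,& r\le0,\end{cases}$$
where $d^\star$ is any number at least as large as every finite value that $-\beta^{-1}\ln\hat\rho_{ij}$ can take. The possible values of $\hat\rho_{ij}$ are spaced $\beta/L$ apart, so
$$d^\star\ge\beta^{-1}\ln(L/\beta)=2x_L-O(1).\tag{1}$$
For $q=2$ and even $L$, the smallest admissible choice is the value $\frac12\ln(L/2)$ used in [7].

### 2.2 The Neighbor-Joining algorithm

NJ selects a pair of taxa minimizing
$$Q_{ij}=(n-2)\hat d_{ij}-R_i-R_j,\qquad R_i=\sum_k\hat d_{ik}.$$
It replaces the pair by a new node at distance $\frac12(\hat d_{ik}+\hat d_{jk}-\hat d_{ij})$ from each remaining node $k$, and repeats. Ties are resolved by an arbitrary fixed ordering of the pairs of labels.

A *cherry* is a pair of leaves adjacent to the same vertex. We say that the *first join is wrong* if the first pair selected is not a cherry of the true tree. The output tree is then incorrect. For distinct leaves $a,b,c$, the definition of $Q$ gives
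$$Q_{ab}-Q_{ac}=(n-3)(\hat d_{ab}-\hat d_{ac})+\sum_{k\notin\{a,b,c\}}(\hat d_{ck}-\hat d_{bk}).\tag{2}$$

We use Atteson's theorem [2] in the following form: *if every internal edge of a binary tree has length at least $f$, and $|\hat d_{ij}-d_{ij}|<f/2$ for all $i,j$, then NJ returns the correct topology.* Pendant edges need no lower bound, since adding a constant to all off-diagonal distances does not change the output [3, Lemma 4].

### 2.3 Caterpillar trees

A *caterpillar* is a binary tree whose internal vertices form a path, the *spine*. With the leaves numbered along the spine, its only cherries are $\{1,2\}$ and $\{n-1,n\}$. For $0<f\le g$, let $\mathcal C_n(f,g)$ be the class of caterpillars with $n$ leaves, internal edge lengths in $[f,g]$ and pendant edge lengths in $[0,g]$.

The *legless caterpillar* of [7] has $d_{ij}=|i-j|d_e$ for a fixed $d_e>0$. It belongs to $\mathcal C_n(d_e,d_e)$: leaves $1$ and $n$ have pendant edges of length $d_e$, and all other pendant edges have length 0.

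### 2.4 Method of analysis

As in [7], we examine only the first step of NJ, and we use total variation bounds to treat distant sequences as independent. We do not estimate moments of the criterion. Instead, for a leaf near one end of the tree, we divide its row sum $R_i$ into three parts:

- Leaves well within the saturation distance give accurate estimates.
- A bounded number of leaves lie near the saturation distance.
- The remaining $M$ leaves are, jointly, almost independent of that end of the tree.

The scale of a saturated estimate is measured by
$$w(t)=\Phi(-t/\sqrt L)-\Phi(t/\sqrt L),\tag{3}$$
for a fixed $t>0$. We prove, for every correction, that differences between the third parts of row sums are unlikely to be as small as $o(\sqrt M)\,w(t)$. The second part changes these differences by only $O(w(t))$. The argument therefore works as soon as $M\to\infty$, however slowly, and this is what allows it to reach the threshold.

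### 2.5 Conventions

The parameters $q,f,g$ are fixed. The sequence length, the correction and the tree may depend on $n$, and limits are taken as $n\to\infty$. Constants $C$ may depend on the fixed parameters, and further dependence is shown by subscripts.

## 3 Results

We first locate the threshold for the standard correction and then turn to arbitrary corrections.

### 3.1 The threshold for the standard correction

**Theorem 1** *Let $T_n\in\mathcal C_n(f,g)$ have diameter $\Delta_n$, and apply NJ with the standard correction.*

*(a) If $Le^{-2\beta\Delta_n}\to\infty$, then NJ recovers $T_n$ with probability tending to 1.*

*(b) If $Le^{-2\beta\Delta_n}\to0$ and $(\ln L)/\sqrt n\to\infty$, then the first join is wrong with probability tending to 1.*

*(c) If $T_n$ is the legless caterpillar, the conclusion of (b) holds whenever $Le^{-2\beta\Delta_n}\to0$ and $L\to\infty$.*

In the model of [7] we have $e^{2\beta\Delta_n}=(1-2p_e)^{-2(n-1)}$, which gives the threshold stated in the Abstract. In particular, part (c) covers all polynomial lengths $n^s$, with no distributional assumption.

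Part (a) is a short consequence of Atteson's theorem, so the new content lies in (b) and (c). To prove them, we compare a cherry with $J$ nearby incorrect pairs. Given the saturated leaves, the saturated contributions to these $J+1$ criteria are essentially identically distributed, with correlations that decay along the spine. The cherry is therefore unlikely to have the best contribution when $J$ is large. The estimate described in Section 2.4 shows that it then loses by more than the unsaturated leaves can make up.

### 3.2 A lower bound for every correction

Theorem 1 relies on the jump from about $x_L$ to $d^\star$ at $\hat\rho=0$. A correction that truncates large distances has no such jump. The next theorem assumes nothing about the correction beyond monotonicity.

**Theorem 2** *Let $g>5f>0$ and $\gamma<2\beta(g-4f)$. Suppose that $L\to\infty$ and $L\le e^{\gamma n}$. For every sequence of corrections there are caterpillars $T_n$, with $n$ leaves and all edge lengths in $[f,g]$, such that*
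$$\liminf_{n\to\infty}P(\text{the first join is wrong})\ge\tfrac14 .$$

Up to labelling, only two trees are needed for each $n$. Fix $\tau\in(0,f]$ so small that
$$g-4f-4\tau\ge f\qquad\text{and}\qquad 2\beta(g-4f-4\tau)>\gamma.$$
Put $N=n-6$. Both trees have the spine $u,v_0,v_1,\dots,v_{N+1},u'$. The two outer spine edges have length $f$, and all other spine edges have a common length $s$. Leaves $a,b$ are attached to $u$, and leaf $c$ to $v_0$, by edges of lengths $\ell_a,\ell_b,\ell_c$. Leaves $a',b',c'$ are their mirror images at the other end. For $1\le k\le N$, leaf $k$ is attached to $v_k$ by an edge of length $f$. The remaining lengths, all of which lie in $[f,g]$, are as follows.

| Tree | $s$ | $\ell_a$ | $\ell_b$ | $\ell_c$ |
|---|---|---|---|---|
| $T^+$ | $g-4f-4\tau$ | $2f+\tau$ | $f$ | $g-2f-3\tau$ |
| $T^-$ | $g$ | $f$ | $g-\tau$ | $f$ |

In $T^+$, leaf $c$ is about one spine edge farther than $b$ from each numbered leaf. In $T^-$ it is about one spine edge closer. In both trees the sum in (2) can therefore be bounded by telescoping, and the telescoping stops at saturation. Define
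$$\psi(x)=\Phi(e^{-\beta x}),\qquad \alpha=\psi\left(g+f-\tfrac32\tau\right)-\psi\left(3f+\tfrac12\tau\right),\qquad \Lambda=\Phi(0)-\psi(g).\tag{4}$$
Apart from saturation noise, $Q_{ab}-Q_{ac}$ is at least $\Lambda-(n-3)\alpha$ in $T^+$, and at least $(n-3)\alpha-\Lambda$ in $T^-$. One of these two numbers is nonnegative, whatever the correction. The noise is nearly symmetric at each end, and its signs at the two ends are nearly independent. This accounts for the constant $\frac14$.

### 3.3 Relationship between the upper and lower bounds

Let $L^*(n)$ be the least sequence length for which *some* correction makes NJ correct with probability at least $\frac45$ on every binary tree with $n$ leaves and edge lengths in $[f,g]$.

**Corollary 3** *If $g>5f>0$, then*
$$2\beta(g-4f)\le\liminf_{n\to\infty}\frac{\ln L^*(n)}{n}\le\limsup_{n\to\infty}\frac{\ln L^*(n)}{n}\le2\beta g .$$

The upper bound is Atteson's and holds with the standard correction. Thus no correction makes NJ fast-converging. The best possible correction reduces the exponent $2\beta g$ by a fraction of at most $4f/g$.

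## 4 Discussion

Theorem 1 confirms the conclusion proposed by Lacey and Chang in a sharp form. On their tree, NJ with the standard correction begins to succeed only when the longest distance can be estimated. Theorem 2 shows that the worst-case exponential requirement belongs to the selection criterion itself. It applies to uncorrected Hamming distances, to truncated logarithms, and to any other monotone rule, even one tuned to $n$, $L$, $f$ and $g$. The same pairwise data determine the tree at polynomial length [4].

Since the lower bounds concern only the first selection, they hold for every variant that keeps the criterion $Q$ and changes the reduction step, such as BIONJ [10].

It is known that a fixed nonlinear distortion of the true distances can make NJ inconsistent [11, 12]. In particular, McTavish, Steel and Holder [12] use one four-taxon tree for concave distortions and another for convex ones, and our use of two opposing trees is similar in spirit. Those results do not cover corrections that vary with $L$ and are exact on all distances that can be estimated reliably. Such corrections are consistent, and the obstacle to them is the amount of data they need.

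Several questions remain. We have not determined the optimal exponent within the interval of Corollary 3, or treated arbitrary corrections when $g\le5f$. We do not claim that the constant $\frac14$ is optimal. Theorem 2 does not cover transformations that are nonmonotone or are fitted to the whole observed distance matrix. Finally, for general caterpillars, Theorem 1 leaves open the range $\ln L=O(\sqrt n)$, where later steps of the algorithm may have to be analyzed.

## A Proofs of the Sequence Length Bounds

Lemmas 4, 5 and 6 are used for both theorems. Write $\tilde d_{ij}=-\beta^{-1}\ln\hat\rho_{ij}$, with $\tilde d_{ij}=\infty$ if $\hat\rho_{ij}\le0$. Whenever $\tilde d_{ij}$ is finite, $\hat d_{ij}=\psi(\tilde d_{ij})$, where $\psi$ is the nondecreasing function in (4).

**Lemma 4** *For distinct leaves $i,j$ and any $\kappa,t>0$,*
$$P(|\tilde d_{ij}-d_{ij}|\ge\kappa)\le\frac{e^{2\beta(d_{ij}-x_L)}}{(1-e^{-\beta\kappa})^2},\qquad P(\sqrt L\,|\hat\rho_{ij}|>t)\le\frac{1+e^{2\beta(x_L-d_{ij})}}{t^2}.$$

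**Proof of Lemma 4** We have $\operatorname{Var}(\hat\rho_{ij})\le1/L$ and $L\rho_{ij}^2=e^{2\beta(x_L-d_{ij})}$. The first event implies $|\hat\rho_{ij}-\rho_{ij}|\ge(1-e^{-\beta\kappa})\rho_{ij}$, so Chebyshev's inequality gives the first bound. The second is Markov's inequality applied to $L\hat\rho_{ij}^2$. $\square$

**Lemma 5** *Let $u,v$ be vertices at distance $x$. Let $\mathcal U,\mathcal V$ be sets of vertices such that every path from $\mathcal U$ to $\mathcal V$ passes through $u$ and then $v$.*

*(i) The total variation distance between the law of $(S_{\mathcal U},S_{\mathcal V})$ and the product of its two marginals is at most $\sqrt q\,e^{\beta(x_L-x)}$.*

*(ii) If events $E$ and $E'$ are determined by $S_{\mathcal U}$ and $S_{\mathcal V}$ respectively, then*
$$\operatorname{Var}\big(P(E\mid S_v)\big)\le\tfrac14e^{-2\beta x},\qquad |\operatorname{Cov}(1_E,1_{E'})|\le\tfrac14e^{-\beta x}.$$

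**Proof of Lemma 5** Put $\rho=e^{-\beta x}$ and $y=qL\rho^2$. By the Markov property, it suffices to prove (i) for $(S_u,S_v)$. The $\chi^2$ divergence of this pair from the product law is $(1+(q-1)\rho^2)^L-1\le e^y-1$. If $y\le1$, the total variation distance is at most $\frac12\sqrt{e^y-1}\le\sqrt y$. If $y>1$, the bound $\sqrt y$ is trivial. This proves (i).

The single-site transition operator between $u$ and $v$ is self-adjoint for the uniform measure. It fixes constants and multiplies mean-zero functions by $\rho$. Its $L$-fold tensor power therefore has norm $\rho$ on mean-zero functions, an instance of the tensorization of maximal correlation [13]. Applying this to $P(E\mid S_u)-P(E)$, whose variance is at most $\frac14$, gives the variance bound. The covariance bound follows from the Markov property and the Cauchy-Schwarz inequality. $\square$

A *piece* of a caterpillar is a run of consecutive spine vertices together with the leaves attached to them. Given two disjoint pieces, let $P_0$ be the law under which their sequences are independent, each piece keeping its original marginal law.

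**Lemma 6** *For each $n$, take any correction and two disjoint pieces of a tree in $\mathcal C_n(f,g)$. Let $I$ be a nonempty set of leaves of the first piece, of fixed size, such that the eigenvalues of $(\rho_{ij})_{i,j\in I}$ are bounded away from 0. Let $\zeta_i\in\{-1,1\}$ for $i\in I$, and let $Y$ be any real function of the sequences of the first piece. Let $F$ be the set of leaves of the second piece, and put $M=|F|$. Fix $t>0$. If $L\to\infty$, $M\to\infty$ and $0\le A=o(\sqrt M)$, then*
$$P_0\Big(\Big|Y+\sum_{k\in F}\sum_{i\in I}\zeta_i\hat d_{ik}\Big|<A\,w(t)\Big)\to0 .$$

**Proof of Lemma 6** Write $w=w(t)$. The event is empty if $w=0$, so assume $w>0$. We use the classical symmetrization that reduces concentration bounds to Erdős's form of the Littlewood-Offord inequality [14]. That inequality states that if $|a_1|,\dots,|a_r|\ge w/2$ and $\varepsilon_1,\dots,\varepsilon_r$ are independent uniform signs, then $\sum_j\varepsilon_ja_j$ lies in any given open interval of length $w$ with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}$.

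*Step 1: resampling.* Discard the first two and last two leaves of $F$, and let $\mathcal K$ consist of every second leaf among the rest. Then $|\mathcal K|\ge M/3$ for large $M$. Let $\mathcal G$ be generated by all sequences of the two pieces, except those at the leaves in $\mathcal K$ and at their spine vertices. Given $\mathcal G$, the sequences $S_k$, $k\in\mathcal K$, are independent. Let $S_{k'}$, $k\in\mathcal K$, be conditionally independent copies of them.

The sites of the enlarged system are still independent and identically distributed. The second piece, together with the copies, is independent of the first piece, and its law is invariant under permutations of the alphabet. Extend the notation $\rho_{uv}=E\hat\rho_{uv}$ to the copies.

If $k\ne l$, $u\in\{k,k'\}$ and $v\in\{l,l'\}$, then $(S_u,S_v)$ has the law of $(S_k,S_l)$. Hence
$$0\le\rho_{uv}\le e^{-\beta f|k-l|}.\tag{A.1}$$
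Every transition along a spine edge has probability at least $(1-e^{-\beta f})/q$. So at any one site, given $\mathcal G$, each letter has probability at least $\eta=((1-e^{-\beta f})/q)^2$ at the spine vertex of $k$, and hence also at $k$. Two conditionally independent draws thus differ with probability between $\eta$ and $1-1/q$. Therefore
$$0\le\rho_{kk'}\le1-\eta .\tag{A.2}$$

*Step 2: many resampled terms change by at least $w$.* Represent the letters $\sigma$ by unit vectors $\nu_\sigma\in\mathbb R^{q-1}$ forming a regular simplex. Then $\hat\rho_{uv}$ is the average over sites of $\langle\nu_{\sigma_u},\nu_{\sigma_v}\rangle$, and permutation invariance gives
$$E\big[\nu_{\sigma_u}\nu_{\sigma_v}^{\mathsf T}\big]=\frac{\rho_{uv}}{q-1}\,\mathrm{Id}.$$
For $i\in I$, and $u$ a leaf in $\mathcal K$ or a copy of one, put $Z_{iu}=\sqrt L\,\hat\rho_{iu}$. Under $P_0$, these variables are normalized sums over independent sites of bounded centered terms, and
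$$\operatorname{Cov}(Z_{iu},Z_{jv})=\frac{\rho_{ij}\rho_{uv}}{q-1}.\tag{A.3}$$
Let $\mathbf Z_k=(Z_{ik},Z_{ik'})_{i\in I}$. By (A.3), its covariance matrix is a Kronecker product. By (A.2) and the hypothesis on $I$, its eigenvalues are bounded away from 0 uniformly in $k$ and $n$. Define
$$G_k=\{\zeta_iZ_{ik}<-t\ \text{ and }\ \zeta_iZ_{ik'}>t\ \text{ for all }i\in I\}.$$

Consider any choice $k=k_n$. Every subsequence has a further subsequence along which the signs are constant and the covariances converge. Along it, the multivariate central limit theorem for triangular arrays shows that $\mathbf Z_k$ converges to a nondegenerate Gaussian vector, so $P_0(G_k)$ has a positive limit. It follows that there is $p>0$ with $\min_kP_0(G_k)\ge2p$ for all large $n$.

Apply the same argument to $(\mathbf Z_k,\mathbf Z_l)$ with $|k-l|\ge\sqrt M$. By (A.1) and (A.3), the two limiting vectors are independent. Thus
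$$\max_{|k-l|\ge\sqrt M}|\operatorname{Cov}(1_{G_k},1_{G_l})|\to0 .$$
The number $r$ of events $G_k$ that occur therefore has variance $o(M^2)$. By Chebyshev's inequality, $r\ge pM/3$ with probability tending to 1.

Put $\xi_u=\sum_{i\in I}\zeta_i\Phi(\hat\rho_{iu})$. Since $\Phi$ is nonincreasing, $G_k$ implies $\xi_k-\xi_{k'}\ge w$.

*Step 3: symmetrization.* For each $k\in\mathcal K$, use an independent uniform sign $\varepsilon_k$ to choose between $S_k$ and $S_{k'}$. This does not change the law of the variable in the lemma. Given $\mathcal G$ and all the pairs $(S_k,S_{k'})$, that variable is a constant plus
$$\tfrac12\sum_{k\in\mathcal K}\varepsilon_k(\xi_k-\xi_{k'}).$$
Condition also on the signs of those $k$ for which $G_k$ fails. The interval $(-Aw,Aw)$ is covered by at most $2A+1$ open intervals of length $w$. By Erdős's inequality, the probability in the lemma is at most
$$\frac{2A+1}{\sqrt{pM/3}}+o(1),$$
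which tends to 0. $\square$

One more lemma is needed for Theorem 1.

**Lemma 7** *Let $U_0,U_1,\dots,U_J$ be identically distributed variables taking finitely many values, and let $0<\lambda<1$. Suppose that*
$$\operatorname{Cov}(1_{\{U_i\ge y\}},1_{\{U_j\ge y\}})\le\tfrac14\lambda^{j-i-1}$$
*for all $y$ and all $1\le i<j\le J$. Then*
$$P\Big(U_0>\max_{1\le j\le J}U_j\Big)\le\frac{2J^{-1/3}}{1-\lambda}.$$

**Proof of Lemma 7** Put $\delta=J^{-1/3}$, and let $y$ be the largest value with $P(U_0\ge y)\ge\delta$. Then $P(U_0>y)\le\delta$. The number of $j\ge1$ with $U_j\ge y$ has mean at least $J\delta$ and variance at most $J/(1-\lambda)$. It is therefore zero with probability at most $1/((1-\lambda)J\delta^2)$. If $U_0>\max_{j\ge1}U_j$, then either $U_0>y$ or this number is zero. $\square$

**Proof of Theorem 1** Let $z_k$ be the position along the spine at which leaf $k$ is attached, so that
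$$0=z_1=z_2<z_3<\dots<z_{n-1}=z_n,\qquad z_n\le\Delta_n\le z_n+2g.$$

*Part (a).* For $i<j$ we have $d_{ij}\le\Delta_n+2g-f(i-2)-f(n-1-j)$. Summing two geometric series gives $\sum_{i<j}e^{2\beta d_{ij}}\le Ce^{2\beta\Delta_n}$. By Lemma 4, with probability at least $1-Ce^{2\beta\Delta_n}/L$, every pair satisfies $|\tilde d_{ij}-d_{ij}|<f/2$. On this event $\hat d_{ij}=\tilde d_{ij}$, and Atteson's theorem applies.

*Parts (b) and (c).* It suffices to show that the probability that $\{1,2\}$ minimizes $Q$ tends to 0. The same argument, with the order of the leaves reversed, then applies to $\{n-1,n\}$. The hypotheses give $x_L\to\infty$ and $\Delta_n-x_L\to\infty$.

Fix an integer $J\ge1$ and a number $H>0$. Call leaf $k$ *near* if $z_k\le x_L-H$, and *far* if $z_k>x_L+H$. For large $n$, the leaves $1,\dots,J+3$ are near. At most $x_L/f+3$ leaves are near, and at most $2H/f+3$ are neither near nor far. The set $F$ of far leaves has size
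$$M\ge(\Delta_n-2g-x_L-H)/g\to\infty.\tag{A.4}$$
Put $W_i=\sum_{k\in F}\hat d_{ik}$ and $w=w(1)$. By (1), for large $n$,
$$w=d^\star-x_L\ge d^\star/3\ge x_L/2 .\tag{A.5}$$

Let $\Omega$ be the event that $|\hat d_{ik}-d_{ik}|<g$ for all $i\le J+3$ and all near $k$. For these pairs $d_{ik}\le z_k+(J+3)g$, so Lemma 4 and a geometric sum give $P(\Omega^c)\le C_Je^{-2\beta H}$.

For $i,j\le J+3$, the triangle inequality gives $|d_{ik}-d_{jk}|\le(J+3)g$. Also, every estimate lies in $[0,d^\star]$. Hence, on $\Omega$,
$$|(R_i-R_j)-(W_i-W_j)|\le(J+5)g\Big(\frac{x_L}f+3\Big)+\Big(\frac{2H}f+3\Big)d^\star\le C_{J,H}\,w.\tag{A.6}$$

We now choose $J$ pairs that are not cherries, and denote their criteria by $Q^{(1)},\dots,Q^{(J)}$.

- In case (b), put $Q^{(j)}=Q_{1,j+2}$, $U_0=W_2$ and $U_j=W_{j+2}$.
- In case (c), put $Q^{(j)}=Q_{j+2,j+3}$, $U_0=V_1$ and $U_j=V_{j+2}$, where $V_i=W_i+W_{i+1}-(n-2)\hat d_{i,i+1}$.

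In case (b), $\Omega$ also gives $(n-2)|\hat d_{12}-\hat d_{1,j+2}|\le C_Jn$. So in both cases, (A.5) and (A.6) imply that on $\Omega$,
$$|Q_{12}-Q^{(j)}-(U_j-U_0)|<Aw\qquad(1\le j\le J),\tag{A.7}$$
where $A=C_{J,H}(1+n/x_L)$ in case (b), and $A=C_{J,H}$ in case (c).

We claim that $A=o(\sqrt M)$. In case (c) this follows from (A.4). In case (b), note that $\Delta_n\ge(n-3)f$. If $x_L\ge\Delta_n/2$, then $A$ is bounded. Otherwise $M$ is at least a constant multiple of $n$, while $n/x_L=o(\sqrt n)$ by hypothesis. This proves the claim.

Suppose that $\Omega$ occurs and $\{1,2\}$ minimizes $Q$. Then (A.7) gives $U_j-U_0<Aw$ for every $j\ge1$, and so
$$U_0>\max_{j\ge1}U_j\qquad\text{or}\qquad |U_j-U_0|<Aw\ \text{ for some }j\ge1.\tag{A.8}$$
This event depends only on the piece with leaves $1,\dots,J+3$ and the piece with leaves $F$. These pieces are at distance at least $x_L+H-(J+1)g$. By Lemma 5(i), replacing $P$ by $P_0$ changes the probability of (A.8) by at most $C_Je^{-\beta H}$.

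Work under $P_0$ and condition on the far sequences. In case (b), the $U_j$ are one fixed function evaluated at different uniformly distributed sequences. In case (c), they are one fixed function evaluated at pairs $(S_i,S_{i+1})$, which all have the same law. In either case $U_0,\dots,U_J$ are identically distributed. Lemma 5(ii) gives the covariance hypothesis of Lemma 7 with $\lambda=e^{-\beta f}$, and Lemma 7 bounds the first alternative in (A.8).

For each $j$, Lemma 6 gives $P_0(|U_j-U_0|<Aw)\to0$. In case (b), take $I=\{2,j+2\}$ and $Y=0$, noting that $\rho_{2,j+2}\le e^{-\beta f}$. In case (c), take $I=\{1,2,j+2,j+3\}$ and $Y=(n-2)(\hat d_{12}-\hat d_{j+2,j+3})$. Here the matrix $(e^{-\beta d_e|i-i'|})_{i,i'\in I}$ is fixed and positive definite.

Altogether,
$$\limsup_{n\to\infty}P(\{1,2\}\text{ minimizes }Q)\le C_Je^{-\beta H}+\frac{2J^{-1/3}}{1-e^{-\beta f}}.$$
Let $H\to\infty$ and then $J\to\infty$. $\square$

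**Proof of Theorem 2** With $\alpha$ and $\Lambda$ as in (4), take $T_n=T^+$ if $\Lambda\ge(n-3)\alpha$, and $T_n=T^-$ otherwise. Label the leaves so that the tie-breaking order prefers $\{a,c\}$ to $\{a,b\}$, and $\{a',c'\}$ to $\{a',b'\}$. This can be arranged by exchanging the labels of $b$ and $c$, or of $b'$ and $c'$. The first join is then wrong whenever
$$Q_{ab}\ge Q_{ac}\qquad\text{and}\qquad Q_{a'b'}\ge Q_{a'c'}.\tag{A.9}$$
The table in Section 3.2 gives the following distances:
$$\begin{aligned}
T^+:&\quad d_{ab}=3f+\tau,&& d_{ac}=g+f-2\tau,&& d_{ck}=d_{b,k+1}+\tau,&& d_{b1}=g-f-4\tau;\\
T^-:&\quad d_{ab}=g+f-\tau,&& d_{ac}=3f,&& d_{c,k+1}=d_{bk}+\tau,&& d_{c1}=g+2f.
\end{aligned}\tag{A.10}$$

*Step 1: dividing the leaves.* Fix a positive integer $H$. Put
$$m=\lfloor x_L/s\rfloor,\qquad K=m-H,\qquad F=\{k:m+2H<k\le N-H\}.$$
Since $L\to\infty$, we have $K\to\infty$. Since $x_L\le\gamma n/(2\beta)$ and $s>\gamma/(2\beta)$ in both trees, we also have $|F|\to\infty$. Call a leaf *exceptional* if it is not in $\{a,b,c\}\cup\{1,\dots,K\}\cup F$. For large $n$ there are exactly $4H+3$ exceptional leaves.

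Let $\Omega$ be the event that both of the following hold.

1. $|\tilde d_{ij}-d_{ij}|<\tau/2$ for the pairs $ab$ and $ac$, and for the pairs $bk$ and $ck$ with $1\le k\le K$.
2. $\sqrt L\,|\hat\rho_{ik}|\le t$ whenever $i\in\{b,c\}$ and $k$ is exceptional or equal to $K$.

Since $d_{bk},d_{ck}\le ks+3g$, Lemma 4 and a geometric sum show that the first condition fails with probability at most $Ce^{-2\beta fH}+o(1)$. Each pair in the second condition is at distance at least $Ks\ge x_L-(H+1)g$. By Lemma 4 we may therefore choose $t=t(H)$, independent of $n$, so that the second condition fails with probability at most $e^{-\beta fH}$. Thus
$$P(\Omega^c)\le Ce^{-\beta fH}+o(1).\tag{A.11}$$
Put $w=w(t)$. On $\Omega$, the estimate $\hat d_{ik}$ of every pair in the second condition is within $w$ of $\Phi(0)$, and any two of these estimates are within $w$ of each other.

*Step 2: telescoping.* Suppose that $\Omega$ occurs. In $T^+$, (A.10) and the monotonicity of $\psi$ give
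$$\hat d_{ab}-\hat d_{ac}\ge-\alpha,\qquad \hat d_{b1}\le\psi(g),\qquad \hat d_{ck}\ge\hat d_{b,k+1}\quad(k<K).$$
Hence
$$\sum_{k=1}^K(\hat d_{ck}-\hat d_{bk})\ge\hat d_{cK}-\hat d_{b1}\ge\Lambda-w .$$
In $T^-$ they give
$$\hat d_{ab}-\hat d_{ac}\ge\alpha,\qquad \hat d_{c1}\ge\psi(g),\qquad \hat d_{c,k+1}\ge\hat d_{bk}\quad(k<K).$$
Hence
$$\sum_{k=1}^K(\hat d_{ck}-\hat d_{bk})\ge\hat d_{c1}-\hat d_{bK}\ge-\Lambda-w .$$
In either tree, each exceptional leaf contributes at least $-w$ to the sum in (2). Put
$$A=4H+4,\qquad X=\sum_{k\in F}(\hat d_{ck}-\hat d_{bk}).$$
By (2) and the choice of $T_n$, on $\Omega$ we have
$$Q_{ab}-Q_{ac}\ge|\Lambda-(n-3)\alpha|+X-Aw\ge X-Aw .$$
Let $\Gamma=\{X\ge Aw\}$. Let $\Omega'$ and $\Gamma'$ be the mirror images of $\Omega$ and $\Gamma$ at the other end of the tree. Then (A.9) holds on $\Omega\cap\Omega'\cap\Gamma\cap\Gamma'$.

*Step 3: failure at both ends.* Let $\mathcal M$ be generated by the sequences at the spine vertices $v_H,\dots,v_{N+1-H}$ and at the leaves $H+1,\dots,N-H$. These leaves include $F$ and its mirror image. By the Markov property, $\Gamma$ and $\Gamma'$ are independent given $\mathcal M$. Write $\pi=P(\Gamma\mid\mathcal M)$ and $\pi'=P(\Gamma'\mid\mathcal M)$.

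Regard $X$ as a function $X(S_b,S_c,S_F)$. The Markov property also gives $\pi=h(S_{v_H},S_F)$, where
$$h(y,z)=P\big(X(S_b,S_c,z)\ge Aw\ \big|\ S_{v_H}=y\big).$$
Fix $z$. The pair $(S_b,S_c)$ has the same law as $(S_c,S_b)$, and exchanging the two sequences changes the sign of $X$. So the mean of $h(S_{v_H},z)$ is at least
$$\tfrac12-\tfrac12P\big(|X(S_b,S_c,z)|<Aw\big).$$
This holds also when $w=0$. By Lemma 5(ii), applied to the path from $v_0$ to $v_H$, the standard deviation of $h(S_{v_H},z)$ is at most $\frac12e^{-\beta fH}$.

Let $P_0$ refer to the piece with spine $u,v_0,\dots,v_H$ and the piece with leaves $F$. Their distance is $(m+H+1)s\ge x_L+fH$. By Lemma 5(i), passing from $P$ to $P_0$ changes the expectation of $(\frac12-\pi)_+$ by at most $\sqrt q\,e^{-\beta fH}$. Therefore
$$E\left(\tfrac12-\pi\right)_+\le\left(\sqrt q+\tfrac12\right)e^{-\beta fH}+\tfrac12P_0(|X|<Aw).$$
The last term tends to 0 by Lemma 6, with $I=\{b,c\}$ and $Y=0$. The same bound holds for $\pi'$. Since $\pi\pi'\ge\frac14-(\frac12-\pi)_+-(\frac12-\pi')_+$, we obtain
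$$P(\Gamma\cap\Gamma')=E(\pi\pi')\ge\tfrac14-Ce^{-\beta fH}-o(1).$$
Together with (A.11) and its mirror image, this shows that (A.9) has probability at least $\frac14-Ce^{-\beta fH}-o(1)$. Neither $T_n$ nor $C$ depends on $H$, so letting $H\to\infty$ completes the proof. $\square$

**Proof of Corollary 3** Every distance in a tree with $n$ leaves and edge lengths in $[f,g]$ is at most $ng$. By Lemma 4 and Atteson's theorem, NJ with the standard correction fails with probability at most $Cn^2e^{2\beta gn}/L$. This gives the upper bound.

For the lower bound, we first show that $L^*(n)\to\infty$. There are $n!/8$ labelled caterpillars with all edges of length $f$, and $q^{nL}$ possible data sets. Each data set produces a single output tree, so the success probabilities on these caterpillars sum to at most $q^{nL}$. Hence $q^{nL^*(n)}\ge n!/10$, and $L^*(n)\to\infty$.

Now let $\gamma<2\beta(g-4f)$, and suppose that $L^*(n)\le e^{\gamma n}$ for infinitely many $n$. Apply Theorem 2 along these $n$ to the corrections that attain $L^*(n)$. It gives trees on which NJ fails with probability at least $\frac14-o(1)$. For large $n$ this exceeds $\frac15$, contradicting the definition of $L^*(n)$. $\square$
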